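\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{property}[theorem]{Property}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{infopt}{Optimization}
\newtheorem*{infwait}{Waiting}
\newtheorem*{infcycle}{Cycles}

\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathit{err}}
\newcommand{\proofapp}[1]{\textit{(Proof in Appendix~\ref{#1}.)}}

\title{Exploring with Value-Ramp when reward is large}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Value-Ramp has no learning rate, so its values can fluctuate forever when outcomes are random. We ask what its preferences do when the reward is large. If the only rewardless cycles are self-loops then, barring ties, an exploring agent nearly always prefers one policy, which we compute. Without self-loops this policy minimizes the expected time to reward. With self-loops it underrates waiting, by an amount that depends on the exploration rate. We determine how rare the exceptions are, and show that one cycle of length two can keep the agent from settling.
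\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

The Value-Ramp algorithm of \citet{av} learns by building ramps of values that rise towards reward. It stores a natural number $V(s,a)$ for each state $s$ and action $a$, and it prefers the actions that attain $V[s]=\max_a V(s,a)$. When action $a$ leads from $s$ to $t$ with reward $R(s,a)$, the update is
\begin{equation}\label{eq:update}
 V(s,a):=\max\bigl(0,\;V(s,a)+\max(V[t],R(s,a))-K-V[s]\bigr),
\end{equation}
for a fixed integer $K\geq1$. Ameloot and Van den Bussche prove that an exploring agent finds optimal values on connected deterministic tasks (their Theorem~3.1), and that a greedy agent learns to avoid rewardless cycles on a class of nondeterministic tasks (their Theorem~4.6). For an exploring agent on a nondeterministic task they show that values can fluctuate forever (their Example~3.8). They leave open whether anything else stabilizes.

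We look at a parameter that seems to play no role. In a navigation problem all nonzero rewards have the same size $M$, which is only required to be large enough for a ramp to span the state space. \emph{What does an exploring agent learn when $M$ is much larger than that?}

Raising $M$ lifts all ramps, but it does not lift the floor at zero. This matters because \eqref{eq:update} subtracts $V[s]$ rather than $V(s,a)$. A preferred action remembers only its last outcome. Any other action adds up all its outcomes, each compared with the current state value, and $M$ is the room available for this sum. We show that the sums decide what is learned. In informal terms, and leaving aside an assumption about ties, the results are as follows.

\begin{infopt}[Theorem~\ref{theo:main} and Corollary~\ref{corol:cost}]
Suppose the task has no rewardless cycles. For every exploration rate $\epsilon>0$, the agent learns to minimize the expected time to reward. The fraction of time in which it prefers a suboptimal action is exponentially small in $M$, and we identify the exponent.
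\end{infopt}

\begin{infwait}[Theorem~\ref{theo:main} and Corollary~\ref{corol:cost}]
Suppose actions may also slip, leaving the agent where it was. The agent still settles on one policy, given by an explicit recursion, but that policy can be far from optimal. When the slip probability depends only on the state, the policy minimizes the expectation of
\[
 \text{number of moves}\;+\;\epsilon\,(1-1/|A|)\cdot\text{number of slips},
\]
where $|A|$ is the number of actions. So the exploration rate enters the objective. Slips also make departures from the policy more frequent: their rate becomes $\exp(-\Theta(\sqrt M))$.
\end{infwait}

\begin{infcycle}[Theorem~\ref{theo:cycle}]
On a task with one rewardless cycle of length two, the agent can fail to settle on any policy, however large $M$ is.
\end{infcycle}

The closest earlier work concerns dynamic policy programming \citep{azar}. Apart from the floor and the absence of discounting, \eqref{eq:update} on a navigation problem is the update of that method with a hard maximum. It is also the boundary case $\alpha=1$ of advantage learning \citep{baird,bellemare}. The insight that this update averages out noise without a learning rate is due to Azar et al. They prove convergence to an optimal policy when every pair is updated in every round from a fresh independent sample. The sharper later analyses that we know also proceed in synchronous rounds \citep{kozuno19,vieillard,kozuno22}. Here the agent has finite memory and follows a single trajectory, steered by the very values that it is learning. Our results show that optimality survives this change on acyclic tasks, and that it can fail otherwise.

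It is known that a constant learning rate and Markovian sampling bias the learned values. \citet{huo} and \citet{zhang} expand this bias for small learning rates and a fixed sampling process. \citet{larchenko} observed in simulations that the learning rate affects the route taken through a noisy grid. We are not aware of an earlier exact description of the policy selected by \eqref{eq:update} along an exploring trajectory with random outcomes.

\paragraph*{Outline}
Section~\ref{sec:alg} adds probabilities to tasks and runs. Section~\ref{sec:forward} contains the main result, and Section~\ref{sec:cycle} the example with a cycle. Section~\ref{sec:conclusion} lists open questions. The appendix supplies the remaining proof details.

\section{Value-Ramp on random tasks}\label{sec:alg}

\subsection{Tasks and runs}

A task has states $S=\{1,\ldots,n\}$ and a finite set $A$ of actions. Some pairs $(s,a)$ are rewarding. Such a pair gives reward $M$ and ends the current \emph{trial}; the next trial begins in a state drawn from a fixed start distribution. Any other pair gives no reward and leads to $t$ with probability $P(t\mid s,a)$. These are the restartable navigation problems of \citet{av}, with probabilities attached. We add a formal state $0$, where the agent is between trials, and put $P(0\mid s,a)=1$ for rewarding pairs. We assume that every state is reachable from a start state and can reach $0$.

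A step that stays in its state is a \emph{slip}. We write $q(s,a)=P(s\mid s,a)$. A pair with $q(s,a)=1$ is \emph{idle}; one may think of walking into a wall. The \emph{exits} of $(s,a)$ are the $t\neq s$ with $P(t\mid s,a)>0$.

\begin{definition}
A task is \emph{forward} if every exit of every pair $(s,a)$ is smaller than $s$.
\end{definition}
Up to numbering, this says that self-loops are the only rewardless cycles. For example, a finite-horizon problem with positive integer costs becomes a forward task when each cost is replaced by a corridor of that length.

Fix $\epsilon\in(0,1]$. In each step the agent chooses uniformly from $A$ with probability $\epsilon$, and otherwise uniformly from its preferred actions. It then applies \eqref{eq:update}. Initial values are arbitrary numbers in $\{0,\ldots,M\}$, and values stay in that range. A \emph{configuration} consists of the position and the value function, so a run is a finite Markov chain on configurations.

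Throughout, the task, $K$ and $\epsilon$ are fixed and $M$ is sufficiently large. The letters $c$ and $C$ denote positive constants that may change between occurrences. They do not depend on $M$ or on the initial values, and neither do the bounds implied by $O(\cdot)$ or by the word ``bounded''.

A \emph{scenario} is a finite sequence of possible choices of start states, actions and successors. Because $\epsilon>0$, a given scenario of $m$ steps is followed with probability at least $e^{-Cm}$, whatever the values are.

\subsection{Depth}

It is convenient to measure values from the top. The \emph{depth} of a pair is $D(s,a)=M-V(s,a)$. Put $D[s]=\min_a D(s,a)$ and $D[0]=0$. For a step from $s$ to $t$ by action $a$, update \eqref{eq:update} becomes
\begin{equation}\label{eq:depth}
 D(s,a):=\min\bigl(M,\;D(s,a)+y-D[s]\bigr),\qquad y=K+D[t].
\end{equation}
We call $y$ the \emph{reading}. The next lemma is immediate from \eqref{eq:depth}.

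\begin{lemma}\label{lem:step}
In each step:
\begin{enumerate}
\item the new $D(s,a)$ is at least $\min(M,y)$, with equality if $a$ was preferred;
\item the new $D[s]$ is at most the maximum of the old $D[s]$ and $y$; and,
\item a slip adds $K$ to $D(s,a)$, up to the cap $M$.
\end{enumerate}
\end{lemma}

Any given pair can be executed by a scenario of bounded length. Hence, after $O(M)$ steps in expectation, every idle pair has depth $M$, and it keeps that depth forever. We call a configuration \emph{clean} if all idle pairs have depth $M$.

\begin{lemma}\label{lem:reset}
On a forward task, from each clean configuration there is a scenario of at most $n^2+n$ steps that ends between trials with $D[s]\leq sK$ for all $s$.
\end{lemma}
\begin{proof}
We use no slips. Finish the current trial. Then, for $s=1,\ldots,n$, spend one trial that passes through $s$ and executes there a preferred action that is not idle. Such an action exists by cleanness. By Lemma~\ref{lem:step}, this establishes $D[s]\leq sK$ and preserves the bounds for smaller states.
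\end{proof}

\section{Exploration on forward tasks}\label{sec:forward}

In this section the task is forward.

\subsection{Perceived time}\label{sub:perceived}

A \emph{policy} $\pi$ selects a non-idle action in each state. The notions below depend on $\pi$, which we usually omit from the notation.

\paragraph*{The recursion}
An agent that prefers only $\pi(s)$ executes $a$ with probability $\beta(s,a)=\epsilon/|A|+(1-\epsilon)\mathbf 1\{a=\pi(s)\}$. Its stay in $s$ is ended by an action other than $\pi(s)$ with probability
\[
 \kappa(s)=1-\frac{\beta(s,\pi(s))\,(1-q(s,\pi(s)))}{\sum_a\beta(s,a)\,(1-q(s,a))}.
\]
For a non-idle pair, let $w(s,a)=q(s,a)/(1-q(s,a))$ be its mean waiting time. Starting from $g(0)=0$, define for $s=1,\ldots,n$
\begin{align}
 \bar g(s,a)&=\sum_{t<s}\frac{P(t\mid s,a)}{1-q(s,a)}\,g(t),\nonumber\\
 h(s,a)&=1+w(s,a)+\bar g(s,a),\label{eq:h}\\
 g(s)&=1+\kappa(s)\,w(s,\pi(s))+\bar g(s,\pi(s)).\label{eq:g}
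\end{align}
We call $h(s,a)$ the \emph{perceived time} of the pair. We put $h(s,a)=\infty$ for idle pairs, and $h(s)=h(s,\pi(s))$. If $\kappa$ were replaced by $1$, these would be the true expected times to reward under $\pi$. A state is \emph{exposed} if $\kappa(s)\,w(s,\pi(s))>0$, that is, if $\pi(s)$ can slip and some other action is not idle.

\paragraph*{Twins and rivals}
Let $\ell(s,a)$ be the least number of steps in which one can reach $0$ by leaving $s$ through $a$ and then following $\pi$. Put $\ell(s)=\ell(s,\pi(s))$ and $\ell(0)=0$. By induction, $\ell(s)\leq g(s)\leq h(s)$ and $\ell(s,a)\leq h(s,a)$.

A pair $(s,b)$ with $b\neq\pi(s)$ is a \emph{twin} if
\[
 h(s,b)=\ell(s,b)=h(s)=\ell(s).
\]
This holds, for instance, when both actions lead to reward in the same certain number of steps. Any other pair $(s,b)$ with $b\neq\pi(s)$ is a \emph{rival}. A rival is \emph{improving} if $h(s,b)<h(s)$. A policy without improving rivals is \emph{stable}. Since $h(s,\cdot)$ depends only on the policy at smaller states, a stable policy is found by minimizing $h(s,\cdot)$ for $s=1,\ldots,n$ in turn.

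\begin{definition}\label{def:regular}
The task is \emph{regular} (for $\epsilon$) if it has a policy $\pi^*$ all of whose rivals satisfy $h(s,b)>h(s)$. The \emph{best} actions in $s$ are then $\pi^*(s)$ and its twins.
\end{definition}

In particular, the task is regular if all minimizers above are unique. Replacing an action of a policy by a twin changes neither $\ell$, $g$, $h$, nor the set of rivals. By induction on $s$, the stable policies of a regular task are therefore exactly the policies made of best actions.

\paragraph*{The frozen process}
The \emph{frozen process} of $\pi$ describes an agent whose preferences cannot change. It keeps a number $d(s)$ for each state, initially $\ell(s)$, with $d(0)=0$. It also keeps a \emph{score} $X(s,b)$, initially zero, for each $b\neq\pi(s)$. A step from $s$ to $t$ by action $a$ has the effect
\[
 \begin{cases}
 d(s):=1+d(t)&\text{if }a=\pi(s),\\
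 X(s,a):=X(s,a)+1+d(t)-d(s)&\text{otherwise.}
 \end{cases}
\]
Actions are drawn from $\beta$. In a state with twins, we also allow the mass $1-\epsilon$ to be divided equally over $\pi(s)$ and a fixed set of twins. So there are finitely many frozen processes.

\paragraph*{The exponent}
Suppose that $\pi^*$ cannot slip and has no twins. In its frozen process, the position and $d$ form a finite Markov chain. For a rival $r$, give each possible step of this chain the weight
\[
 \text{(probability of the step)}\cdot\exp\bigl(-\vartheta\cdot\text{(change of $X(r)$)}\bigr),
\]
and let $\rho_r(\vartheta)$ be the spectral radius of the resulting matrix. Let $\theta_r$ be the positive solution of $\rho_r(\vartheta)=1$, or $\infty$ if there is none; we will see that there is at most one. Put $\theta=\min_r\theta_r$, with $\min\emptyset=\infty$.

\subsection{Learning result}

An \emph{error} is a configuration in which some state prefers an action that is not best. Let $\err$ be the long-run fraction of steps spent in errors. This limit exists almost surely, because the run is a finite Markov chain.

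\begin{theorem}\label{theo:main}
Consider a regular forward task. There are $c,C>0$ such that, for all large $M$ and all initial values, the expected number of errors in the first $N$ steps is at most
\[
 M^C+Ne^{-c\sqrt M}\qquad\text{for every }N.
\]
Moreover, almost surely:
\begin{enumerate}
\item If some state is exposed under $\pi^*$ then $e^{-C\sqrt M}\leq\err\leq e^{-c\sqrt M}$.
\item If no state is exposed under $\pi^*$ then $\err\leq e^{-cM}$.
\item If $\pi^*$ cannot slip and has no twins then
\[
 M^{-C}e^{-\theta M/K}\leq\err\leq M^Ce^{-\theta M/K}.
\]
\end{enumerate}
\end{theorem}
\noindent We prove this in Section~\ref{sub:proof}.

Call a state \emph{firm} if its non-idle actions never slip, and \emph{sticky} if all its actions slip with the same probability.

\begin{corollary}\label{corol:cost}
Suppose each state of a regular forward task is firm or sticky. The policies made of best actions are those that minimize, from every state, the expected cost to reward, where a slip costs $\epsilon(1-1/|A|)$ and any other step costs $1$. If all states are firm, they minimize the expected time to reward.
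\end{corollary}
\begin{proof}
In both kinds of state, $w(s,a)$ is the same for all non-idle actions, so minimizing $h(s,\cdot)$ amounts to minimizing $\bar g(s,\cdot)$. In a sticky state, $\kappa(s)=\epsilon(1-1/|A|)$ for every policy. Hence \eqref{eq:g} computes the expected cost of a policy, and stability is Bellman's optimality condition for that cost.
\end{proof}

\begin{example}[A gamble]
At the start state, one action reaches reward in exactly $k$ steps. The other takes $k-1$ steps with probability $p\in(0,1/2)$, and $k+1$ steps otherwise. Elsewhere the second action is idle. The score of the gamble is a simple random walk, so $e^\theta=(1-p)/p$. Up to a polynomial factor, $\err$ equals $(p/(1-p))^{M/K}$, for every $\epsilon$.

If \eqref{eq:update} subtracted $V(s,a)$, as Q-learning with learning rate one does, the gamble would be preferred after each lucky outcome. That is a positive fraction of the time, independent of $M$.\qed
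\end{example}

\begin{example}[A sticky shortcut]\label{ex:sticky}
Let $A=\{a,b\}$. In each state $s\leq4$, action $a$ leads to $s-1$ and $b$ is idle. State $5$ is sticky with mean waiting time $w$; there $a$ exits to $1$ and $b$ exits to $2$. In the start state $6$, action $a$ leads to $5$ and $b$ leads to $4$.

The route through $4$ takes five steps, and the route through $5$ takes $w+3$ steps on average. But $g(4)=4$ and $g(5)=2+\epsilon w/2$. So the agent settles on the sticky route if $\epsilon w<4$, and on the other if $\epsilon w>4$. For $\epsilon=0.01$ and $w=397$, it chooses $400$ steps over $5$. For $w=3$, it chooses the slower route for every $\epsilon$.\qed
\end{example}

\begin{remark}[Source of the bias]
Each slip of the preferred action lowers the state value, but the eventual success of that action erases the loss. Earlier states hear of the wait only when exploration ends it. In \eqref{eq:h}, a wait in the current state thus counts in full, while later waits have weight $\kappa$. In this respect a stable policy resembles the plan of a sophisticated present-biased agent \citep{kleinberg}. Example~\ref{ex:sticky} also shows that the off-policy character of Value-Ramp on deterministic tasks \citep[Remark~3.6]{av} is lost once actions can slip.\qed
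\end{remark}

\subsection{Proof of Theorem~\ref{theo:main}}\label{sub:proof}

\subsubsection{Approach}

While preferences are changing, the choice of an action is correlated with the value that it is about to read, which spoils the averages. We therefore compute averages only while all preferences stand still. Between such periods we guide the agent through explicit scenarios of length $O(\log M)$. Each scenario installs a better policy, as in policy iteration \citep{howard}. So a stable policy is reached in polynomial expected time, and we then show that it is kept for much longer.

\subsubsection{Scores in the frozen process}

Fix a policy and one of its frozen processes.

\begin{property}\label{prop:invariant}
Every trial preserves the following condition: $d\geq\ell$, and $d(s)=\ell(s)$ whenever $g(s)=\ell(s)$. Under this condition, in a state with twins, neither $d(s)$ nor the score of a twin ever changes.
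\end{property}
\begin{proof}
The inequality is preserved because $1+\ell(t)\geq\ell(s)$ for each successor $t$ of $(s,\pi(s))$. Suppose $g(s)=\ell(s)$. By \eqref{eq:g}, state $s$ is not exposed, and each exit $t$ of $\pi(s)$ has $g(t)=\ell(t)=\ell(s)-1$. So each exit through $\pi(s)$ writes $\ell(s)$. Moreover, either $\pi(s)$ cannot slip or every stay ends with such an exit.

If $(s,b)$ is a twin then, by \eqref{eq:h}, neither $b$ nor $\pi(s)$ can slip, and all their exits $t$ have $g(t)=\ell(t)=\ell(s)-1$. This gives the last claim.
\end{proof}

The process is \emph{home} when it is between trials with $d=\ell$. A \emph{sweep} finishes the current trial and then, for $s=1,\ldots,n$, walks to $s$ and follows a shortest $\pi$-path to $0$, all without slips. A sweep has bounded length and leads home from anywhere. The returns home therefore cut the process into independent, identically distributed \emph{blocks}, whose length $\tau$ has an exponential tail. Within a block we have $d\leq n+\tau$. So
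\[
 \xi=\tau(n+\tau+1)
\]
bounds both $d$ and the total variation of each score in the block. All moments of $\xi$ are finite. Let $Z(r)$ be the change of the score of $r$ over a block.

\begin{property}\label{prop:drift}
For each rival $(s,b)$, the drift $\E Z(s,b)$ has the sign of $h(s,b)-h(s)$.
\end{property}
\begin{proof}
The \emph{mean} of a quantity over some type of event will be its expected sum over those events in a block, divided by their expected number. Let $u(s)$ be the mean of $d(s)$ over the beginnings of trials. Let $v(s)$ be its mean over the steps taken at $s$, before the update.

The course of a trial is independent of the past, and $d(t)$ is untouched in a trial until $t$ is entered. So the mean of $d(t)$ over the entries into $t$ is $u(t)$, also if we count only entries through one given pair. Likewise, the mean of $d(s)$ over the steps at $s$ with a given action and successor is $v(s)$.

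We show $u(s)=g(s)$ by induction on $s$. By the induction hypothesis, the mean of $1+d(t)-d(s)$ over the executions of a non-idle pair $(s,a)$ is
\begin{equation}\label{eq:mean}
 1+\sum_{t<s}P(t\mid s,a)g(t)-(1-q(s,a))v(s)=(1-q(s,a))\bigl(h(s,a)-v(s)\bigr).
\end{equation}
For $a=\pi(s)$ we are averaging the increments of $d(s)$, which sum to zero over a block. Hence $v(s)=h(s)$.

Each step at $s$ follows either an entry or a slip. The second kind has proportion $\bar q=\sum_a\beta(s,a)q(s,a)$, where $\beta$ is the action distribution in use. A slip adds one to $d(s)$ if its action is $\pi(s)$, and nothing otherwise. Therefore
\[
 v(s)=(1-\bar q)\,u(s)+\bar q\,v(s)+\beta(s,\pi(s))\,q(s,\pi(s)).
\]
This gives $u(s)=h(s)-(1-\kappa(s))\,w(s,\pi(s))=g(s)$. (In a state with twins, $q(s,\pi(s))=0$, so the modified $\beta$ does not matter.)

The claim for non-idle rivals now follows from \eqref{eq:mean}. The score of an idle pair grows by one at each execution.
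\end{proof}

\subsubsection{Locked configurations}

Put $L=\lceil\gamma\log M\rceil$, for a constant $\gamma$ chosen in Appendix~\ref{app:improve}. A clean configuration between trials is \emph{locked} on $\pi$ if $D(s,\pi(s))=D[s]=K\ell(s)$ for all $s$, and every rival has depth at least $2L$.

From a locked configuration, the run can be coupled with the frozen process that has the same preferred twins. By \eqref{eq:depth} and Property~\ref{prop:invariant}, the two take the same next step as long as each $Kd(s)$ is smaller than $M$ and than the depths of the rivals at $s$. Meanwhile $D(s,\pi(s))=Kd(s)$, and the depth of a rival $r$ after $i$ steps is
\begin{equation}\label{eq:reflect}
 D_i(r)=\min\bigl(D_0(r)+KX_i(r),\;M-KF_i(r)\bigr),
\end{equation}
where $F_i(r)=\max_{j\leq i}(X_j(r)-X_i(r))$ is the \emph{fall} of the score.

A clean configuration \emph{challenges} $\pi$ if all pairs $(s,\pi(s))$ and some improving rival have depth at most $L$. We write $\pi'\prec\pi$ if the vector $(h(1),\ldots,h(n))$ is lexicographically smaller for $\pi'$ than for $\pi$.

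\begin{property}\label{prop:steer}
From each clean configuration, some scenario of $O(L)$ steps leads to a configuration locked on some policy $\pi'$. If the first configuration challenges $\pi$ then we can arrange $\pi'\prec\pi$. \proofapp{app:steer}
\end{property}

\begin{property}\label{prop:improve}
From a configuration locked on an unstable policy $\pi$, the run challenges $\pi$ within $O(M\log M)$ steps with probability at least $M^{-C}$. \proofapp{app:improve}
\end{property}

\begin{property}\label{prop:hold}
From a configuration locked on a stable policy, with probability at least $1/2$ there is no error in the next $T$ steps, for each integer $T\leq e^{c\sqrt M}$. In case~2 of the theorem this holds for $T\leq e^{cM}$, and in case~3 for $T\leq ce^{\theta M/K}$. \proofapp{app:hold}
\end{property}

\subsubsection{Upper bounds}

Start in a clean configuration and alternate Properties~\ref{prop:steer} and~\ref{prop:improve}. A scenario of $O(L)$ steps has probability at least $M^{-C}$, and no policy occurs twice. So with probability at least $M^{-C}$, the run is locked on a stable policy within $O(M\log M)$ steps. A failed attempt can be repeated. From any configuration, the expected time to such a lock is therefore at most $M^C$.

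Take $T$ as large as Property~\ref{prop:hold} allows, or arbitrarily large if $\theta=\infty$. Let $f$ be the largest expected number of errors in $T$ steps, over all starting configurations. After the lock, an error occurs within $T$ steps with probability at most $1/2$. From the first such error onwards, the expected count is at most $f$. Hence $f\leq M^C+f/2$, so $f\leq2M^C$.

The first $N$ steps thus contain at most $2M^C\lceil N/T\rceil$ errors in expectation. Also, every stationary distribution gives the errors probability at most $2M^C/T$. Almost surely $\err$ is such a probability, namely that of the recurrent class which the run enters. Adjusting the constants gives all upper bounds.

\subsubsection{Lower bounds}

Recurrent configurations are clean. Suppose that, from each clean configuration, an error occurs within $m$ steps with probability at least $p$. Then every stationary distribution gives the errors probability at least $p/(m+1)$. We describe how to reach an error, assuming that none has occurred earlier on the way.

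\paragraph*{Case 1}
Let $s$ be exposed, with a non-idle action $b\neq\pi^*(s)$. State $s$ has no twins, so it prefers only $\pi^*(s)$. Put $k=\lceil\sqrt M\rceil$. Apply Lemma~\ref{lem:reset}, walk to $s$, and let $\pi^*(s)$ slip $k+n$ times. Now $D[s]\geq K(k+n)$.

In this trial and the next $k$ trials, leave $s$ through $b$, with no further slips. By Lemma~\ref{lem:step}, the readings of $b$ are at most $Kn$. Each execution therefore lowers $D(s,b)$ by at least $k$, and $b$ becomes preferred. The scenario has $O(\sqrt M)$ steps, so $\err\geq e^{-C\sqrt M}$.

\paragraph*{Case 3}
We may assume $\theta=\theta_r<\infty$. In the absence of errors only $\pi^*$ is preferred. A sweep then gives $D[s]=K\ell(s)$ for all $s$, and from there the run follows the frozen process until the first error. By \eqref{eq:reflect}, an error has occurred by the time that $X(r)\leq-M/K$. By Property~\ref{prop:tilt} (below), this happens within $O(M)$ steps with probability at least $ce^{-\theta M/K}$. This completes the proof of Theorem~\ref{theo:main}.

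\begin{property}\label{prop:tilt}
In case 3, let $r$ be a rival. If $\theta_r=\infty$ then its fall is bounded. Otherwise, for each $z\geq1$ and from each state of the frozen process, its score ever decreases by $z$ with probability at most $Ce^{-\theta_rz}$, and does so within $Cz$ steps with probability at least $ce^{-\theta_rz}$. \proofapp{app:tilt}
\end{property}

\section{Exploration with a cycle}\label{sec:cycle}

On a forward task, the mean value found in a state does not depend on how the agent gets there. On a cycle it can.

\subsection{A task without a settled policy}

Let $A=\{a,b\}$. There are seven states: $1,2,3,4,u,v$ and the start state $s$. Outside $s$, action $b$ is idle, and action $a$ works as follows. It leads from $j$ to $j-1$ for $j\leq4$, and from $u$ to $v$. From $v$ it leads back to $u$ with probability $3/5$, and to $1$ otherwise. In the start state:
\begin{itemize}
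\item action $a$ leads to $u$ or $v$, each with probability $1/2$; and,
\item action $b$ leads to $u$ with probability $1/4$, and to $4$ otherwise.
\end{itemize}
The expected times to reward are $6.5$ for $a$ and $5.5$ for $b$, so the optimal policy is unique.

\begin{theorem}\label{theo:cycle}
On this task, for each $\epsilon\in(0,1)$ there is $c>0$ such that, for all large $M$, almost surely each of the two actions is preferred at $s$ in a long-run fraction at least $c$ of the trials.
\end{theorem}

\subsection{Proof of Theorem~\ref{theo:cycle}}

We observe a stationary run between trials. Then $D[j]=Kj$ for $j\leq4$, and $D[v]=2K$. Also, $D[u]=\min(M,K(3+z))$, where $z$ evolves as follows. A trial that enters the cycle returns from $v$ to $u$ a geometric number $G$ of times, with $\E G=3/2$. If it enters at $u$ then $z:=2G$. If it enters at $v$ then $z:=z+2G$. Other trials do not change $z$.

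Suppose first that $a$ is chosen at $s$ with a fixed probability $p$, independently in each trial. The cycle is entered at $u$ with probability $(1+p)/4$, and at $v$ with probability $p/2$. In equilibrium, $\E z=3(1+3p)/(1+p)$. Without the cap, the mean readings of the two actions, divided by $K$, are
\[
 \bar y_a=\tfrac72+\tfrac12\E z,\qquad \bar y_b=\tfrac{19}4+\tfrac14\E z.
\]
So $\bar y_a-\bar y_b=(\E z-5)/4$, which has the sign of $p-1/2$. If one action $e$ is the only preferred action then it is chosen with probability $1-\epsilon/2>1/2$. The other action $e'$ then has $\bar y_{e'}<\bar y_e$.

Now suppose the theorem fails. Then there are stationary runs, with $M\to\infty$, in which some action $e$ is the only preferred action with probability tending to one. Over any fixed number of trials, the choices at $s$ agree with the independent choices above with probability tending to one. Under those choices, $z$ and $D[s]$ are determined by the recent past, as soon as it contains an entry at $u$ and a later execution of $e$. Hence the joint law of $D[s]$, the action at $s$ and its reading $y$ converges to the equilibrium law. In that law, $D[s]$ is the last reading of $e$ and has mean $K\bar y_e$.

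Whatever the preferences are, each trial enters at $u$ with probability at least $1/4$. So the readings have bounded second moments, and their means converge. Applying Fatou's lemma to $D[s]$, we get
\[
 \limsup_{M\to\infty}\E\bigl[(y-D[s])\,\mathbf 1\{e'\text{ is executed}\}\bigr]\leq\tfrac\epsilon2K(\bar y_{e'}-\bar y_e)<0.
\]
By \eqref{eq:depth}, the expectation on the left is at least the expected change of $D(s,e')$ in one trial. That change is zero by stationarity, a contradiction.\qed

\section{Conclusion and further work}\label{sec:conclusion}

The size of the reward gives Value-Ramp the long memory that other algorithms obtain from a small learning rate. On regular forward tasks this removes the effect of noise on the preferences, but the bias caused by waiting remains. Some questions are left open.

\paragraph*{Ties}
Regularity excludes ties between uncertain routes. The score of a tied rival has zero drift, so Property~\ref{prop:hold} does not apply. We do not know whether, when all states are firm, suboptimal actions are still rarely preferred in the presence of such ties.

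\paragraph*{Learning time}
Our learning time is polynomial in $M$, but the degree and the constants depend on the task and on $\epsilon$. A bound that is also polynomial in the size of the task, under suitable assumptions, would require an analysis of typical changes of preference.

\paragraph*{Longer cycles}
Theorem~\ref{theo:cycle} uses a random transition on a cycle. It remains to be seen whether the expected time is minimized when there are cycles but no random transition lies on one.

\appendix
\section*{Appendix}
\addcontentsline{toc}{section}{Appendix}
\addtocontents{toc}{\protect\setcounter{tocdepth}{0}}

\section{Proof details of Theorem~\ref{theo:main}}

\subsection{Auxiliary properties of ramps}\label{app:ramp}

We work in a frozen process of a policy $\pi$. The goal is to raise the score of one non-improving rival without harming those at smaller states. A \emph{walk from $t$} is a scenario from $t$ to $0$. To perform it, we spend a trial that first approaches $t$ without slips. The approach touches only states larger than $t$, and we do not count it as part of the walk.

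\begin{property}\label{prop:ramp}
For each $t\in\{0,\ldots,n\}$ there are an integer $x(t)$ and a walk $W_t$ from $t$, without slips of $\pi$, such that:
\begin{enumerate}
\item $x(t)\geq g(t)$, and equality implies $g(t)=\ell(t)$;
\item if $d=x$ on the states of $W_t$ then $W_t$ leaves $d$ unchanged, and its net effect on the score of each non-improving rival is nonnegative; and,
\item some fixed finite list of walks from $t$ establishes $d=x$ on the states of $W_t$, whatever $d$ was. We say that this list \emph{installs} $W_t$.
\end{enumerate}
\end{property}
\begin{proof}
We use induction on $t$, with $x(0)=0$ and $W_0$ empty. For a non-idle pair, put $x(t,a)=1+\max x(t')$, where $t'$ ranges over its exits. By item~1 for smaller states,
\begin{equation}\label{eq:x}
 x(t,a)\geq1+\bar g(t,a),\quad\text{and equality implies }1+\bar g(t,a)=\ell(t,a).
\end{equation}
Indeed, equality forces $x(t')=g(t')=\bar g(t,a)$, and hence $g(t')=\ell(t')$, for all exits.

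\emph{First case: $t$ is not exposed.} Then $g(t)=1+\bar g(t,\pi(t))$. Put $x(t)=x(t,\pi(t))$. Let $W_t$ move by $\pi(t)$ to a maximizing exit $t'$ and continue with $W_{t'}$. Item~1 is \eqref{eq:x}, and item~2 is clear. To install $W_t$, install $W_{t'}$ with the same move prefixed to each walk, and then perform $W_t$ once.

\emph{Second case: $t$ is exposed.} Then $g(t)<h(t)$, so $x(t)=\lceil h(t)\rceil$ satisfies item~1. Choose a non-idle action $b\neq\pi(t)$ with maximizing exit $t'$. If $b$ can slip, $W_t$ begins with $x(t)$ slips of $b$. In any case it then moves by $b$ to $t'$ and continues with $W_{t'}$.

This walk does not change $d(t)$. The move to $t'$ adds $x(t,b)-x(t)$ to the score of $(t,b)$. If $b$ can slip, the slips make the net effect positive. If $b$ cannot slip and is not improving then $x(t,b)\geq h(t,b)\geq h(t)$, so the integer $x(t,b)$ is at least $x(t)$. This proves item~2.

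To install $W_t$, first follow one shortest $\pi$-path from $t$ in $n$ successive trials, which gives $d(t)=\ell(t)$. In the next trial, let $\pi(t)$ slip $x(t)-\ell(t)$ times and leave by $b$. Then install $W_{t'}$, always leaving $t$ by $b$.
\end{proof}

Let $(s,b)$ be a rival that is neither idle nor improving. To \emph{push it $m$ times} means the following.
\begin{itemize}
\item If $b$ can slip, perform one walk from $s$ in which $b$ slips $m$ times and then exits, with no other slips.
\item Otherwise, let $t$ be an exit of $b$ that maximizes $x$. Install $W_t$ and then perform it $m$ times, always reaching $t$ from $s$ by $b$.
\end{itemize}
In the second case, $x(s,b)\geq h(s,b)\geq h(s)\geq\ell(s)$. If all three were equalities, \eqref{eq:x} would make $(s,b)$ a twin. Hence
\begin{equation}\label{eq:strict}
 x(s,b)\geq\ell(s)+1.
\end{equation}
Together with Property~\ref{prop:ramp}, this gives the following.

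\begin{property}\label{prop:push}
Pushing $(s,b)$ $m$ times takes $O(m)$ steps, uses only action $b$ at $s$, and contains boundedly many slips of $\pi$. If initially $d$ is bounded and $d(s)=\ell(s)$, it raises the score of $(s,b)$ by at least $m-C$. During the push, the score of a non-improving rival at a state $t\leq s$ falls by at most $C$.
\end{property}

\subsection{Proof of Property~\ref{prop:steer}}\label{app:steer}

\paragraph*{Choosing the policy}
Apply Lemma~\ref{lem:reset}. If the configuration challenged $\pi$ then all state depths were at most $L$, so each of these boundedly many steps changes a depth by $O(L)$. The pairs that witnessed the challenge now have depth at most $C_0L$, for a constant $C_0\geq2$.

Let $\Lambda>1$ be an integer constant, to be fixed below. There are $n|A|$ pairs. So for some $L'=\Lambda^jC_0L$ with $0\leq j\leq n|A|$, no depth lies in $(L',\Lambda L']$. Call a pair \emph{shallow} if its depth is now at most $L'$, and \emph{deep} otherwise. Each state has a shallow action, and no shallow action is idle.

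For $s=1,\ldots,n$, let $\pi'(s)$ minimize the perceived time under $\pi'$ among the shallow actions. In the case of a challenge, keep $\pi(s)$ whenever it is a minimizer. Then $\pi'\neq\pi$, because an improving rival of $\pi$ is shallow. At the smallest state where the policies differ, $h(s)$ has strictly decreased, so $\pi'\prec\pi$. From here on all notions refer to $\pi'$. By construction, every improving rival is deep.

\paragraph*{The scenario}
We proceed in stages $s=1,\ldots,n$. During stage $s$, the smaller states evolve as in the frozen process, with $D[t]=Kd(t)$ and with the condition of Property~\ref{prop:invariant}. This is valid as long as their rivals keep depth at least $L'$ and state depths stay bounded. We verify these provisos below, and also that deep improving rivals keep depth at least $L'$. Put $\alpha=K\ell(s)$. Stage $s$ has three parts.

\begin{enumerate}
\item We give every rival at $s$ a depth larger than $\alpha$. Idle and improving rivals already have this. Each remaining rival that can slip does so $\ell(s)+1$ times, after which we leave by $\pi'(s)$. Each other rival is pushed once. Its last reading exceeds $\alpha$ by \eqref{eq:strict}, and so does its depth by Lemma~\ref{lem:step}.

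We also execute $\pi'(s)$ and each twin once, without slips. Their readings are at least $\alpha$ because $d\geq\ell$. Now $D[s]\geq\alpha$.

\item We repeatedly follow one shortest $\pi'$-path from $s$. The readings at $s$ are at least $\alpha$, so $D[s]\geq\alpha$ is preserved. From the $n$th walk onwards they equal $\alpha$. Each further walk then lowers $D(s,\pi'(s))$ by $D[s]-\alpha$. We stop when $D[s]=\alpha$.

This minimum is attained by $\pi'(s)$ or by a twin. If necessary we replace $\pi'(s)$ by that twin, which changes neither $\ell,g,h$ nor the rivals. Now $D(s,\pi'(s))=\alpha$, and we put $d(s)=\ell(s)$.

\item Each rival at $s$ that is neither idle nor improving is pushed $\lceil3L'\rceil$ times. Throughout, $D[s]\leq D(s,\pi'(s))=\alpha$. So the increments $y-D[s]$ in \eqref{eq:depth} are at least $K$ times the increments of the frozen score. By Property~\ref{prop:push}, and by \eqref{eq:reflect} used as a lower bound, the rival ends with depth at least $2L'$.
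\end{enumerate}
After stage $n$ we perform a sweep.

\paragraph*{Verifying the provisos}
Consider the scenario up to a first failure of a proviso. Slips of preferred actions occur only in part~1 and in installations, so their number is bounded. Slips of other actions do not change state depths. By Lemma~\ref{lem:step}, any other step at $t$ raises $D[t]$ at most to $K+\max_{t'<t}D[t']$. By induction on $t$, starting from the bounds of Lemma~\ref{lem:reset}, all state depths stay below a constant that does not depend on $\Lambda$. Hence each step changes a depth by a bounded amount.

Since $\pi'(s)$ was shallow, its depth at the beginning of part~2 is at most $L'$ plus a constant times the number of earlier steps. This also bounds the number of walks in part~2, up to a constant. By induction on $s$, the scenario has $O(L')$ steps and changes each depth by at most $C_1L'$, where $C_1$ does not depend on $\Lambda$. We take $\Lambda\geq C_1+2$. Then deep pairs keep depth at least $L'$.

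A rival that was pushed in part~3 is afterwards affected only by boundedly many later pushes, by boundedly many other steps, and by shortest $\pi'$-paths, which do not touch it. By Property~\ref{prop:push}, it loses at most a constant. So no proviso fails. At the end, all rivals have depth at least $L'\geq2L$, and the sweep has restored $d=\ell$. The configuration is locked on $\pi'$.\qed

\subsection{Proof of Property~\ref{prop:improve}}\label{app:improve}

An unstable policy can have rivals with zero drift, which we must keep away while an improving rival climbs. We use a crude version of the estimates for random walks in cones \citep[see][]{denisov}. We include a proof because the covariance may be singular.

\begin{lemma}\label{lem:cone}
Let $(Z_k,\xi_k)$ be independent and identically distributed, where $Z_k$ is a finite vector with $|Z_k(r)|\leq\xi_k$ and $\E Z_k(r)\geq0$ for all $r$, and $\E\xi_k^2<\infty$. Put $Y_k=Z_1+\cdots+Z_k$ and $J=\{r\mid\E Z_1(r)=0\}$. Suppose that, for some $k$, with positive probability $Y_k(r)>0$ for all $r\in J$. Then there is a constant $C$ such that, for all $N\geq2$,
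\[
 \Pr\bigl(Y_{k-1}(r)-\xi_k\geq-C\text{ for all $r$ and all }k\leq N\bigr)\geq N^{-C}.
\]
\end{lemma}
\begin{proof}
The $J$-part of $Y_k$ lies almost surely in the range of the covariance matrix of the $J$-part of $Z_1$. So this range contains a vector $\eta$ with all coordinates at least $3$. With positive probability, a Brownian motion with this covariance stays within $1/4$ of the path $x\mapsto x\eta$ on $[0,1]$, in every coordinate.

Apply Donsker's theorem to the coordinates in $J$, and the law of large numbers to the others. Also, $\max_{k\leq m}\xi_k=o(\sqrt m)$ in probability. It follows that for all $m\geq m_0$, with probability at least $c$,
\[
 Y_{k-1}(r)-\xi_k\geq-\tfrac12\sqrt m\quad(k\leq m)\qquad\text{and}\qquad Y_m(r)\geq2\sqrt m,
\]
for all $r$. We require this event for the increments in consecutive stretches of lengths $m_0,4m_0,16m_0,\ldots$. The gain in each stretch covers the possible loss in the next. The first $N$ steps are covered by $O(\log N)$ independent stretches.
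\end{proof}

We apply the lemma to the blocks of the frozen process, with one coordinate for each non-improving rival. The drifts are nonnegative by Property~\ref{prop:drift}. For the last hypothesis, push the rivals with zero drift in increasing order of their states, with a sweep after each push. By Property~\ref{prop:push}, a later push costs an earlier rival at most a constant. So if each push is long enough to outweigh the earlier ones, all these scores end positive.

Take $N=C_2M$ blocks, with $C_2$ so large that $N\,\E Z(r)\leq-2M$ for some improving rival $r$. By the lemma, with probability at least $M^{-C_3}$ all non-improving rivals keep a score of at least $-C$ throughout these blocks. The constant $C_3$ does not depend on $\gamma$. We discard two events:
\begin{itemize}
\item Some block is longer than $L/K-n-1$. This has probability at most $CNe^{-cL}$. We fix $\gamma$ so that this is $o(M^{-C_3})$, for each of the finitely many frozen processes.
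\item At the end of some block, some score differs from its expectation by more than $M/(8K)$. All moments of $\xi$ are finite. By the inequalities of Doob and Marcinkiewicz--Zygmund, this has probability $O(M^{-p})$ for every $p$.
\end{itemize}
What remains has probability at least $M^{-C_3}/2$ and lasts $O(M\log M)$ steps. On that event, $Kd<L$ throughout, and non-improving rivals fall by at most $M/(2K)$. By \eqref{eq:reflect}, their depths stay above $L$. So the coupling holds until an improving rival reaches depth at most $L$. This does happen, because the score of $r$ ends below $-M$. At that moment $\pi$ is challenged.\qed

\subsection{Proof of Property~\ref{prop:hold}}\label{app:hold}

If there are no rivals then there are no errors. Otherwise, by regularity and Property~\ref{prop:drift}, every rival has positive drift. By \eqref{eq:reflect}, no error occurs as long as, for all rivals $r$ and all states $s$,
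\begin{equation}\label{eq:hold}
 d_i(s)-X_i(r)<2L/K\qquad\text{and}\qquad d_i(s)+F_i(r)<M/K.
\end{equation}
Almost surely, scores grow linearly in the number $k$ of blocks, while $\xi_k=o(k)$. So $\sup_i(d_i(s)-X_i(r))$ is almost surely finite. As $L\to\infty$, the first condition holds forever with probability tending to one. It remains to show that the second fails within $T$ steps with probability at most $1/4$.

\paragraph*{General case}
Let $\delta>0$ be a small constant. The first $T$ blocks all have length at most $\delta\sqrt M$, except with probability at most $CTe^{-c\delta\sqrt M}$. Such blocks have $\xi\leq2\delta^2M\leq M/(8K)$. The second condition can then fail only if some score decreases by $M/(2K)$ over consecutive whole blocks.

Put $Z'=Z(r)\,\mathbf 1\{\tau\leq\delta\sqrt M\}$, so that $|Z'|\leq2\delta\sqrt M\,\tau$. From $e^{-x}\leq1-x+x^2e^{|x|}$ we obtain
\[
 \E e^{-Z'/\sqrt M}\leq1-\frac{\E Z'}{\sqrt M}+\frac{\E[\xi^2e^{2\delta\tau}]}{M}\leq1.
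\]
Here the last expectation is finite for small $\delta$, and $\E Z'\to\E Z(r)>0$. By the maximal inequality for nonnegative supermartingales, the sums of the $Z'$ from a given block onwards ever reach $-M/(2K)$ with probability at most $e^{-\sqrt M/(2K)}$. A union bound over blocks and rivals allows $T\leq e^{c\sqrt M}$.

\paragraph*{Case 2}
Now the policy slips only in states whose other actions are idle, and the exit from such a state overwrites $d$. So $d(t)\leq t$, except at the current state during such a wait. Each step therefore changes a score by at most $n+1$. Consequently $Z(r)$ has exponential tails, and $\E e^{-cZ(r)}\leq1$ for small $c$. The argument above, now excluding blocks longer than $\delta M$, allows $T\leq e^{cM}$.

\paragraph*{Case 3}
Here $d\leq n$. By Property~\ref{prop:tilt} and a union bound over the step at which a fall begins, the second condition fails with probability at most $CTe^{-\theta M/K}$.\qed

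\subsection{Proof of Property~\ref{prop:tilt}}\label{app:tilt}

This is the Cram\'er--Lundberg argument for Markov additive processes \citep[Chapters XI and XIII]{asmussen}. We use the following standard facts about a finite irreducible chain with bounded increments. The function $\log\rho_r$ is smooth and convex. Normalizing the weighted matrix by $\rho_r(\vartheta)$ and by its positive right eigenvector gives a \emph{tilted} chain. Under that chain, the score has drift $-(\log\rho_r)'(\vartheta)$ per step.

Our chain is irreducible on the states reachable from home, because a sweep leads home. We have $\rho_r(0)=1$, and $\rho_r'(0)<0$ by Property~\ref{prop:drift}. So $\rho_r(\vartheta)=1$ has at most one positive solution, and the derivative is positive there.

If there is no solution then no cycle of the chain has negative score, since such a cycle would make $\rho_r$ unbounded. Falls are then bounded.

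Otherwise, let $\phi_i$ be the entry of the eigenvector for $\theta_r$ at the state of the chain after $i$ steps. Then $\phi_ie^{-\theta_rX_i(r)}$ is a positive martingale, and the maximal inequality gives the upper bound. Under the tilted chain the drift is negative, so the score decreases by $z$ within $Cz$ steps with probability at least $1/2$. At the first such moment the overshoot is bounded. The likelihood ratio of the original chain to the tilted chain is therefore at least $ce^{-\theta_rz}$, which gives the lower bound.\qed

\end{document}
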